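# APPROXIMATION OF AN UNCONSTRAINED MINIMUM USING A KERNEL FITTED TO THE SAMPLING ERROR

Claude

*Autonomous unpublished manuscript*

The goal function $H(x)$, $x\in R^n$, of a stochastic programming problem is often smooth although the random function $h(x,\xi)$ from which it is estimated is not. The standard example is the probability function $P\{f(x,\xi)\leqslant0\}$, for which $h$ is an indicator. Statistical theory bounds the uniform error $\nu$ of the average $h_k(x)=\frac1k\sum_{i=1}^kh(x,\xi_i)$, and the bound need not involve $n$. For instance, if the sets $\{\xi\mid f(x,\xi)\leqslant0\}$ have Vapnik–Chervonenkis (VC) dimension $s$, then $\nu=O(\sqrt{s/k})$. A global minimizer of $h_k$ is then nearly optimal, but the step function $h_k$ gives no indication of where that minimizer lies. Smoothing supplies gradients at the price of a bias. We ask how much of the statistical accuracy can be kept by a method that evaluates $h$ only polynomially many times.

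Tamm [1], motivated by kernel estimates of Parzen's type [2], bounded the error of a local minimizer of a twice differentiable biased estimate through the bias and variance of its derivatives. This leaves open how small these quantities can be made. Convolution with a spherical kernel of width $r$ (see e.g. [3–5]) gives a gradient variance of order $n/r^2$ per realization. No probability density fixed in advance, with second moment $r^2$, does better. Indeed, one of its marginal densities reaches the order $\sqrt n/r$, and a single jump with a random sign, for which $\nu=k^{-1/2}$, already produces this variance.

Later bounds for empirical gradients [6, 7] again require a smooth $h$. For irregular $h$, the papers [8–12] treat $h_k-H$ as an arbitrary perturbation of size $\nu$. With polynomially many evaluations, a loss of a power of $n$ is then unavoidable. Up to logarithms, accuracy $\varepsilon$ requires $\nu\lesssim\max\{\varepsilon^2/\sqrt n,\varepsilon/n\}$ for convex Lipschitz functions [10], and $\nu\lesssim\varepsilon^{3/2}/n$ for approximate local minima of nonconvex functions [12]. The admissible perturbation of highly smooth strongly convex functions is studied in [13]. As far as we know, the guarantees of efficient methods for general $h$ thus depend on $\sqrt{n/k}$, or on $\nu$ multiplied by a power of $n$.

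In this paper we show that a sampling error, unlike a bias, does not have to be multiplied in this way. Let $|h-Eh|\leqslant1$ and $|Eh-H|\leqslant b$, and suppose that each realization of $h$ can be evaluated separately. No continuity of $h$ is required. Let $H$ and its derivative of order $p-1$ be Lipschitz, and let $H$ be strongly convex in a known ball containing a local minimizer. We find this minimizer in polynomial time with an error of order $\Delta^{1-1/p}+k^{-1/2}$, where, up to logarithms,

$$\Delta=\min\Big\{\sqrt{n/k},\ \nu+\sqrt{n\nu/k}\Big\}+\sqrt n\,b .$$

For $b=0$ the dimension disappears as soon as $k\nu\gtrsim n$. When $k^{-1/2}\lesssim\nu\leqslant1$ and $\Delta\leqslant1$, the rate is optimal up to logarithms, in the worst case, among all methods that see only polynomially many values of $h$. This remains true for indicators. We also obtain a bound for convex Lipschitz $H$, which is not claimed to be optimal. The term $\sqrt n\,b$ agrees with [10, 13] and is not new; the new part is the dependence on $\nu$ and $k$.

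The kernel is a mixture of normal densities, built from differences of realizations and stretched along the directions in which the sampling error is steep. Bounding a divergence by a Gaussian width is an idea found in Eldan [14], and our recursion is an instance of Blackwell's approachability [15]. Covariance adaptation is also used in evolution strategies [16], where it follows the goal function rather than the error. The lower bound uses the hidden directions of [9, 10, 12].

Throughout the paper 1) all functions, suprema and selections are assumed measurable; 2) $k\geqslant2$ and $p\geqslant2$ are integers, and $C$ denotes constants depending at most on $p$; 3) real arithmetic, square roots and normal random numbers have unit cost. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{op}$ for the operator norm. The vectors $z\in R^n$ and $\gamma\in R^k$ are standard normal, and $\epsilon_i$ are independent random signs. Besides the symmetrization, contraction and VC entropy inequalities [17], we use two known facts.

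(A) If $Y_1,Y_2$ are centred normal vectors and $\operatorname{cov}Y_1\preceq\operatorname{cov}Y_2$, then $E\phi(Y_1)\leqslant E\phi(Y_2)$ for every convex $\phi$. This follows from Jensen's inequality.

(B) Pisier's inequality [18, Ch. 2]. If $G$ maps $R^n$ into a normed space of dimension at most $k$, with norm $|\cdot|$, then
$$E\Big|\sum_{j=1}^nz_j\,E[z_jG(z)]\Big|^2\leqslant C\log^2k\;E|G(z)|^2 .$$

Fix $r>0$, and let $\mathfrak S$ be the set of symmetric matrices $S$ with $\operatorname{tr}S=r^2$ and $S\succeq r^2I/(2n)$. For a scalar or vector function $F$ on $R^n$ put
$$D_SF=E\,[S^{-1}y\,F(y)^{T}],\qquad y\sim N(0,S).$$
A *kernel* is a mixture $K=\frac1T\sum_{t=1}^TN(0,S_t)$ with $S_t\in\mathfrak S$, and $D_K=\frac1T\sum_tD_{S_t}$. The columns of $D_KF$ are the gradients at $0$ of the smoothed components $F_i*K$. For scalar $F$, Bessel's inequality for the orthonormal functions $z_1,\ldots,z_n$ gives
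$$\|D_KF\|\leqslant\frac{\sqrt{2n}}{r}\,\sup|F|. \tag{1}$$

Let $B\subset[-1,1]^k$ be a closed convex symmetric set. Denote by $|\cdot|_B$ the norm on its linear span whose unit ball is $B$, and put
$$W^2=E\sup_{u\in B}\langle\gamma,u\rangle^2 .$$
Let $\mathfrak F$ be the class of functions $F:R^n\to[-1,1]^k$ such that $F(y)\in(1+\|y\|/r)B$ for all $y$. Then
$$E|F(y)|_B^2\leqslant4\qquad\text{for }F\in\mathfrak F,\ S\in\mathfrak S,\ y\sim N(0,S). \tag{2}$$

The main result rests on two lemmas. The first constructs the kernel.

**Lemma 1.** *Let $F\in\mathfrak F$ and $M_0=0$. For $t=1,\ldots,T$ put*
$$S_t=\frac{r^2}{2}\Big(\frac{M_{t-1}M_{t-1}^{T}}{\|M_{t-1}\|^2}+\frac In\Big),\qquad y_t\sim N(0,S_t),\qquad M_t=M_{t-1}+S_t^{-1}y_tF(y_t)^{T}, \tag{3}$$
*where $S_t=r^2I/n$ if $M_{t-1}=0$. Then the kernel $K=\frac1T\sum_tN(0,S_t)$ satisfies*
$$E\|D_KF\|^2\leqslant\frac{16}{r^2}\Big(W^2+\frac{kn^2}{T}\Big).$$

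**Proof.** Clearly $S_t\in\mathfrak S$. Condition on $M=M_{t-1}\neq0$ and write $S=S_t$, $y=y_t$. From $S\succeq r^2MM^T/(2\|M\|^2)$ we get $\|S^{-1/2}M\|_{op}^2\leqslant2\|M\|^2/r^2$. Hence the normal vector $Y=M^TS^{-1}y$ has covariance $M^TS^{-1}M\preceq2\|M\|^2r^{-2}I$. By the Cauchy–Schwarz inequality, (A) and (2),
$$\langle M,D_SF\rangle=E\langle Y,F(y)\rangle\leqslant\Big(E\sup_{u\in B}\langle Y,u\rangle^2\Big)^{1/2}\big(E|F(y)|_B^2\big)^{1/2}\leqslant A_1\|M\|,$$
where $A_1=2\sqrt2\,W/r$. The resulting inequality also holds for $M=0$.

The increment $M_t-M_{t-1}$ has conditional mean $D_{S_t}F$. Its conditional second moment is at most $k\operatorname{tr}S_t^{-1}\leqslant A_2$, where $A_2=2kn^2/r^2$. So $\mu_t=(E\|M_t\|^2)^{1/2}$ satisfies $\mu_t^2\leqslant(\mu_{t-1}+A_1)^2+A_2$, and induction gives $\mu_t\leqslant tA_1+\sqrt{tA_2}$.

Finally, $M_T-TD_KF$ is a sum of martingale differences, and its second moment is at most $TA_2$. Therefore $(E\|D_KF\|^2)^{1/2}\leqslant A_1+2\sqrt{A_2/T}$, and the lemma follows. ∎

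**Corollary.** *For every $n$ and every $F\in\mathfrak F$ we have $\inf_K\|D_KF\|\leqslant4W/r$.*

The second lemma will show that a kernel fitted to one sample remains good for a new realization.

**Lemma 2.** *With the supremum taken over all $F\in\mathfrak F$ and all kernels $K$,*
$$E\sup_{F,K}\sum_{i=1}^k\epsilon_i\|D_KF_i\|^2\leqslant\frac{CnW\log^2k}{r^2}.$$

**Proof.** Apply (B) to $G(z)=F(S^{1/2}z)$. Since $E[zG(z)^T]=S^{1/2}D_SF$, we obtain from (2) that $E|(D_SF)^TS^{1/2}z|_B^2\leqslant C\log^2k$. As $S\succeq r^2I/(2n)$, fact (A) gives
$$E|(D_SF)^Tz|_B^2\leqslant Cnr^{-2}\log^2k .$$
By convexity the same bound holds for $v=(D_KF)^Tz$. Now $\|D_KF_i\|^2=Ev_i^2$, so for any fixed signs
$$\sum_i\epsilon_i\|D_KF_i\|^2=E\sum_i\epsilon_iv_i^2\leqslant E|v|_B^2\,\sup_{u\in B}\sum_i\epsilon_iu_i^2 .$$
The last supremum is nonnegative and does not depend on $F$ or $K$. The square is a Lipschitz function on $[-1,1]$. By the contraction inequality, the mean of this supremum is therefore at most $CE\sup_{u\in B}\sum_i\epsilon_iu_i\leqslant CW$. ∎

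Consider now the problem
$$\min_{x\in R^n}H(x) \tag{4}$$
and an estimate $h(x,\xi)$ of $H(x)$. Put $\bar h(x)=Eh(x,\xi)$ and $e=h-\bar h$. The realizations $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$, and $U$ is a known closed ball of radius $R$. We shall use the following conditions, in which $L,c,m$ are positive.

1. For all $x$ and $\xi$, $|e(x,\xi)|\leqslant1$ and $|\bar h(x)-H(x)|\leqslant b$.
2. For some $\nu\geqslant1/k$, $\;E\sup_x\big|\frac1k\sum_{i=1}^k\gamma_ie(x,\xi_i)\big|^2\leqslant\nu^2$.
3. The function $H$ is Lipschitz on $R^n$ with constant $L$.
4. The derivative $H^{(p-1)}$ exists, and $\|H^{(p-1)}(x^1)-H^{(p-1)}(x^2)\|_{op}\leqslant c\|x^1-x^2\|$ on $R^n$.
5. The problem (4) has a local solution $x^*\in U$, and $\langle H'(x),x-x^*\rangle\geqslant m\|x-x^*\|^2$ for $x\in U$.

Condition 2 is the Gaussian form of a bound on the uniform error. If $\delta^2=E\sup_x|h_k-\bar h|^2$, then its left side lies between $\delta^2/C$ and $C\delta^2\log k$. For indicators of a class of VC dimension $s\geqslant1$ it is at most $Cs/k$ [17]. The inequality in Condition 5 holds if $H''\succeq mI$ on $U$, and the Lipschitz Hessian used in [1] corresponds to $p=3$. From now on
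$$\Delta=\min\Big\{\sqrt{n/k},\ \nu+\sqrt{n\nu/k}\,\log k\Big\}+\sqrt n\,b . \tag{5}$$

Let $w_0,\ldots,w_{p-1}$ be the numbers for which $\sum_jw_j\pi(j)=\pi'(0)$ for every polynomial $\pi$ of degree less than $p$. For a function $\phi$ on $R^n$ put
$$\Lambda_x\phi(y)=\sum_{j=0}^{p-1}w_j\,\phi(x+jy).$$
For $p=2$ this is $\phi(x+y)-\phi(x)$. The first $2k$ realizations define the function $d:R^n\to R^k$,
$$d_i(x)=h(x,\xi_i)-h(x,\xi_{k+i})=e(x,\xi_i)-e(x,\xi_{k+i}).$$

The method starts at the centre $x_1$ of $U$. At step $l=1,\ldots,k$ it runs the recursion (3) with $F=\Lambda_{x_l}d$, $T=kn^2$ and new random numbers. With $h^l=h(\cdot,\xi_{2k+l})$ it then sets
$$g_l=\frac1T\sum_{t=1}^TS_t^{-1}y_t\,\Lambda_{x_l}h^l(y_t),\qquad x_{l+1}=\Pi_U(x_l-\lambda_lg_l), \tag{6}$$
where $\Pi_U$ is the projection onto $U$. In all it uses $3k$ realizations, at most $Cn^2k^3$ values of $h$, and polynomially many operations.

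**Theorem 1.** *Let Conditions 1–3 hold. Then*

1) *for every $r>0$ and any step sizes,*
$$E\|g_l\|^2\leqslant C\Gamma^2,\qquad\Gamma=L+\sqrt k\,\Delta/r;$$

2) *if Conditions 4 and 5 also hold, $r=(\Delta/c)^{1/p}$ and $\lambda_l=2/(m(l+1))$, then*
$$\big(E\|x_{k+1}-x^*\|^2\big)^{1/2}\leqslant\frac Cm\Big(c^{1/p}\Delta^{1-1/p}+\frac L{\sqrt k}\Big);$$

3) *if $H$ is convex on $R^n$, $p=2$, $r=\sqrt{R\Delta/L}$ and $\lambda_l=R/(\Gamma\sqrt k)$, then $\bar x=\frac1k\sum_{l=1}^kx_l$ satisfies*
$$EH(\bar x)-\min_UH\leqslant C\Big(\sqrt{LR\Delta}+\frac{LR}{\sqrt k}\Big).$$

**Proof.** Let $B$ be the closed symmetric convex hull of the vectors
$$\frac{d(x+y)-d(x)}{4(1+\|y\|/r)},\qquad x,y\in R^n.$$
It is contained in $[-1,1]^k$ and depends only on $\xi_1,\ldots,\xi_{2k}$. By Condition 2,
$$EW^2\leqslant k^2\nu^2. \tag{7}$$
Put $A=4p\sum_j|w_j|$. Since $\sum_jw_j=0$, we have $\Lambda_xd/A\in\mathfrak F$ for every $x$. Multiplying $F$ by a positive constant does not change the matrices $S_t$ in (3). Hence both lemmas apply to $\Lambda_xd$, with an additional factor $A^2$.

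Let $\mathfrak A_l$ be the $\sigma$-algebra generated by $\xi_1,\ldots,\xi_{2k}$ and by everything used before step $l$. Let $K_l$ be the kernel built at step $l$. For fixed $x$ and $K$ put
$$V(x,K)=E\|D_K\Lambda_xe(\cdot,\xi)\|^2,\qquad\hat V(x,K)=\frac1{2k}\sum_{i=1}^k\|D_K\Lambda_xd_i\|^2 .$$
Then $\hat V$ is an average of independent identically distributed variables with mean $V$. Lemma 1, applied conditionally on $\mathfrak A_l$, gives
$$E\hat V(x_l,K_l)\leqslant\frac{C(EW^2+1)}{kr^2}\leqslant\frac{Ck\nu^2}{r^2}.$$
Symmetrization, followed by Lemma 2 applied conditionally on the sample, gives
$$E\sup_{x,K}\,(V-\hat V)\leqslant\frac{Cn\,EW\log^2k}{kr^2}\leqslant\frac{Cn\nu\log^2k}{r^2}.$$
This bound is uniform in $x$ and $K$, so it allows $x_l$ and $K_l$ to depend on the sample. Moreover, $V\leqslant Cn/r^2$ by (1). Consequently
$$EV(x_l,K_l)\leqslant\frac C{r^2}\min\{n,\ k\nu^2+n\nu\log^2k\}\leqslant\frac{Ck\Delta^2}{r^2}. \tag{8}$$

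Write $K=K_l$, $\Lambda=\Lambda_{x_l}$, and decompose
$$g_l=D_K\Lambda H+D_K\Lambda(\bar h-H)+D_K\Lambda e(\cdot,\xi_{2k+l})+\varrho . \tag{9}$$
For the first term, Gaussian integration by parts gives
$$D_K\Lambda H=\int\sum_jjw_jH'(x_l+jy)\,K(dy), \tag{10}$$
so its norm is at most $CL$. By (1), the norm of the second term is at most $C\sqrt n\,b/r\leqslant C\Delta/r$. The realization $\xi_{2k+l}$ is independent of $\mathfrak A_l$ and $K$. Hence the third term has mean zero given $\mathfrak A_l$, and its second moment is bounded by (8).

Given $\mathfrak A_l$ and $\xi_{2k+l}$, the remainder $\varrho=g_l-D_K\Lambda h^l$ is an average of $T$ martingale differences. We have $|\Lambda h^l(y)|\leqslant C(L\|y\|+1+b)$. For $y\sim N(0,S)$, $S\in\mathfrak S$, we also have $E\|y\|^4\leqslant3r^4$ and $E\|S^{-1}y\|^4\leqslant3(2n^2/r^2)^2$. Thus $E(\varrho\mid\mathfrak A_l)=0$ and
$$E\|\varrho\|^2\leqslant\frac{Cn^2}{Tr^2}(Lr+1+b)^2\leqslant C\Gamma^2,$$
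because $\Delta\geqslant\max\{1/k,b\}$. This proves the first statement. We have also shown that
$$\|E(g_l-D_K\Lambda H\mid\mathfrak A_l)\|\leqslant C\Delta/r. \tag{11}$$

For the second statement, expand $H'(x_l+jy)$ in (10) by Taylor's formula up to degree $p-2$. Since $\sum_jjw_j=1$ and $\sum_jj^iw_j=0$ for $2\leqslant i\leqslant p-1$, only $H'(x_l)$ and the remainders survive. Also $\int\|y\|^{p-1}K(dy)\leqslant Cr^{p-1}$. Together with (11) this gives
$$\|E(g_l\mid\mathfrak A_l)-H'(x_l)\|\leqslant\beta,\qquad\beta=C(cr^{p-1}+\Delta/r).$$
Put $u_l=E\|x_l-x^*\|^2$. By Condition 5,
$$u_{l+1}\leqslant u_l-2\lambda_l(mu_l-\beta\sqrt{u_l})+C\lambda_l^2\Gamma^2\leqslant(1-m\lambda_l)u_l+\frac{\lambda_l\beta^2}{m}+C\lambda_l^2\Gamma^2 .$$
After multiplication by $l(l+1)$ this yields
$$l(l+1)u_{l+1}\leqslant(l-1)l\,u_l+(2l\beta^2+C\Gamma^2)/m^2 .$$
Summing over $l$, we obtain for every $r>0$
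$$\sqrt{u_{k+1}}\leqslant\frac Cm\Big(cr^{p-1}+\frac\Delta r+\frac L{\sqrt k}\Big), \tag{12}$$
and it remains to substitute the value of $r$.

For the third statement, let $x^0$ minimize $H$ on $U$. For almost every $y$, convexity gives
$$\langle H'(x_l+y),x_l-x^0\rangle\geqslant H(x_l+y)-H(x^0+y)\geqslant H(x_l)-H(x^0)-2L\|y\|.$$
So, by (10) and (11),
$$EH(x_l)-H(x^0)\leqslant E\langle g_l,x_l-x^0\rangle+2Lr+CR\Delta/r .$$
From (6) we have
$$2\lambda_l\langle g_l,x_l-x^0\rangle\leqslant\|x_l-x^0\|^2-\|x_{l+1}-x^0\|^2+\lambda_l^2\|g_l\|^2 .$$
Hence the average of $E\langle g_l,x_l-x^0\rangle$ over $l$ is at most $CR\Gamma/\sqrt k=C(LR/\sqrt k+R\Delta/r)$. Jensen's inequality and the choice of $r$ complete the proof. ∎

**Remark.** Condition 2 entered only through (7), so (12) holds with any $\nu\geqslant1/k$ that satisfies (7) for the chosen $r$. This improves the rate when the increments of $h$ have small variance.

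For example, let $H=Eh$, where $h$ is the indicator of a class of VC dimension $s\geqslant1$. Suppose that $P\{h(x+y,\xi)\neq h(x,\xi)\}\leqslant\|y\|$ and that $\kappa=s\log k/k\leqslant1$. By Sauer's lemma, the vectors with components $(h(x+y,\xi_i)-h(x,\xi_i))/(1+\|y\|/r)$, $i\leqslant k$, lie on at most $(k+1)^{2s}$ rays. By the relative deviation inequality [19, Sec. 5.1], their largest squared length has mean at most $Ck(r+\kappa)$. So (7) holds with $\nu=C(\sqrt{r\kappa}+\kappa)$.

For $p=3$ and $r=\kappa^{1/5}$, the bound (12) is then of order $\kappa^{2/5}$, provided that $k\kappa^{3/5}\geqslant n\log^2k$. The exponent $2/5$ is that of Parzen-type smoothing [20]. Here it is obtained from the values of the indicator alone, with constants independent of $n$.

We now show that each term of (5) is needed, up to logarithms. By a *method with $Q$ evaluations* we mean any randomized rule that asks adaptively for at most $Q$ values $h(x,\xi_i)$, $i\leqslant3k$, and returns a point $\hat x$. The rule knows $U$ and the constants in Conditions 1–5, but has no other information about $H$ and $h$. Its running time is unrestricted.

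**Theorem 2.** 1) *Let $U$ be the unit ball centred at $0$. There are positive constants $L,c,m,c_0$ and $C_0\geqslant1$, depending only on $p$, with the following property. Let $b\geqslant0$, $C_0k^{-1/2}\leqslant\nu\leqslant1$, $Q\geqslant1$, and*
$$\Delta_Q=\min\{\nu,\sqrt{n/k}\}+\frac{\sqrt{n\nu/k}+\sqrt n\,b}{\sqrt{\log(kQ)}} .$$
*For every method with $Q$ evaluations there are $H$ and $h$ satisfying Conditions 1–5, with $h$ taking only the values $0$ and $1$, such that*
$$P\big\{\|\hat x-x^*\|\geqslant c_0\min\{1,\Delta_Q\}^{1-1/p}\big\}\geqslant3/4 .$$

2) *If the whole function $h_k$ may be used, then under Conditions 1–5 there is an estimate $\hat x$ with*
$$\big(E\|\hat x-x^*\|^2\big)^{1/2}\leqslant Cm^{-1}c^{1/p}(\nu+b)^{1-1/p}.$$

**Proof.** Choose smooth functions $\chi_0,\chi_1:[0,\infty)\to[0,1]$ such that $\chi_0(t)=t/2$ for $t\leqslant1$, $\chi_0$ is constant for $t\geqslant2$, $\chi_1(0)=1$, and $\chi_1(t)=0$ for $t\geqslant1$. Put
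$$H_0(x)=\tfrac12+\tfrac18\chi_0(\|x\|^2),\qquad\psi(x)=\chi_1(\|x\|^2)\,x .$$
Then $H_0'(x)=x/8$ on $U$, $\|\psi\|\leqslant1$ and $\psi'(0)=I$. The derivatives of $H_0$ and $\psi$ of each order are bounded in operator norm independently of $n$.

Let $\varepsilon_0$ be a small constant depending on $p$. Given $0<\alpha\leqslant\varepsilon_0/10$, define $r\leqslant1$ by $\varepsilon_0r^p=10\alpha$. All our examples have the form
$$H(x)=H_0(x)-\varphi_a(x/r),$$
where, whenever $\|a\|\leqslant10\alpha$,
$$\varphi_a'(0)=a,\qquad\|\varphi_a^{(j)}\|_{op}\leqslant C\|a\|,\quad1\leqslant j\leqslant p. \tag{13}$$

For such $a$, the derivatives of $H-H_0$ of orders $1,\ldots,p$ are bounded by $C\varepsilon_0$. Hence Conditions 3 and 4 hold, and $H''\succeq I/16$ on $U$. Since $H'(0)=-a/r$ has norm at most $\varepsilon_0$, there is a minimizer $x^*$ inside $U$ with $\|x^*\|\leqslant16\|a\|/r$, and Condition 5 holds with $m=1/16$. The equation $H'(x^*)=0$ gives $\|x^*/8-a/r\|\leqslant C\varepsilon_0\|x^*\|$. For small $\varepsilon_0$ it follows that
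$$\|x^*-8a/r\|\leqslant\alpha/(10r). \tag{14}$$

We draw $a$ from $N(0,\alpha^2I_s/s)$ in a coordinate subspace $R^s\subset R^n$, so that $\|a\|\leqslant10\alpha$ with probability at least $0.99$. Suppose that, given some information which determines $\hat x$, the vector $a$ is still normal with covariance at least $\alpha^2I_s/(4s)$. Multiplying the maximum of its density by the volume of a ball, we get the conditional bound
$$P\{\|a-r\hat x/8\|\leqslant\alpha/40\}\leqslant(\exp(1/2)/20)^s<0.09. \tag{15}$$
If $\|a\|\leqslant10\alpha$ and the event in (15) does not occur, then (14) gives
$$\|\hat x-x^*\|\geqslant\alpha/(10r)\geqslant\alpha^{1-1/p}/C. \tag{16}$$
We give three constructions, one for each term of $\Delta_Q$. In all of them $u$ is uniform on $[0,1]$.

*The statistical term.* Let $\xi$ consist of a fair coin, $u$, $\zeta_0\sim N(0,1)$ and $\zeta\sim N(\sqrt{8\pi}\,a,I_s)$, all independent. According to the coin, let $h$ be the indicator of
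$$u\leqslant2H_0(x)-\tfrac12\qquad\text{or of}\qquad\zeta_0+\langle\zeta,\psi(x/r)\rangle\leqslant0 .$$
Then $H=Eh$ has the required form with
$$\varphi_a=\frac12\,\Phi\Big(\frac{\sqrt{8\pi}\,\langle a,\psi\rangle}{\sqrt{1+\|\psi_s\|^2}}\Big)-\frac14,$$
where $\Phi$ is the standard normal distribution function and $\psi_s$ is the projection of $\psi$ onto $R^s$. This function satisfies (13).

The VC dimension is at most $s+2$. Hence Condition 2 holds for $s=\min\{n,\lfloor k\nu^2/C_0^2\rfloor\}\geqslant1$ if $C_0$ is large. Given all $3k$ realizations, $a$ is normal with covariance $(s/\alpha^2+24\pi k)^{-1}I_s$. So (15) applies whenever $\alpha^2\leqslant s/(8\pi k)$. This allows $\alpha$ up to the order $\min\{\nu,\sqrt{n/k}\}$, for any number of evaluations.

*The term $\sqrt{n\nu/k}$.* Put $s=n$, $J=\lfloor k\nu\rfloor\geqslant1$, $q=1/(100k)$ and $\tau=q/8$. Let $a=\theta_1+\cdots+\theta_J$ with independent $\theta_j\sim N(0,\alpha^2I/(nJ))$, and let $\varphi_a=\langle a,\psi\rangle$. Write $\ell_j(x)=\langle\theta_j,\psi(x/r)\rangle$ and $\ell_0=0$. Let $[t]=t$ if $|t|\leqslant\tau$ and $[t]=0$ otherwise.

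Let $\xi=(\iota,u)$, where $\iota$ is independent of $u$, takes each of the values $1,\ldots,J$ with probability $q$, and is $0$ otherwise. Let $h$ be the indicator of $u\leqslant\omega(x,\iota)$, where
$$\omega(x,\iota)=H(x)+\sum_{j=1}^J[\ell_j(x)]-\frac{[\ell_\iota(x)]}q=H_0(x)-\sum_{j=1}^J\big(\ell_j(x)-[\ell_j(x)]\big)-\frac{[\ell_\iota(x)]}q . \tag{17}$$
If $\|a\|\leqslant10\alpha$, the first expression shows that $0\leqslant\omega\leqslant1$ and $Eh=H$. Furthermore,
$$\sup_x\Big|\sum_{i\leqslant k}\gamma_ie(x,\xi_i)\Big|\leqslant\sup_t\Big|\sum_{i\leqslant k}\gamma_i1\{u_i\leqslant t\}\Big|+\Big|\sum_{i\leqslant k}\gamma_i\Big|+\sum_{i\leqslant k}|\gamma_i|1\{\iota_i\neq0\}.$$
The root mean square of the right side is at most $C\sqrt k+kJq$, which is at most $k\nu$ if $C_0$ is large. So Condition 2 holds.

Call $j\in\{1,\ldots,J\}$ *missing* if it is not among $\iota_1,\ldots,\iota_{3k}$. The expected number of indices that are not missing is at most $3kJq=0.03J$. Hence at least $J/4$ indices are missing with probability at least $0.96$.

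Consider an auxiliary run of the method, in which the answers are computed with $\theta_j=0$ for all missing $j$. This run is determined by the realizations, the other $\theta_j$ and the random numbers of the method. Conditionally on these, the missing $\theta_j$ keep their original distribution. So (15) holds for the auxiliary output whenever at least $J/4$ indices are missing.

By the second expression in (17), the true run coincides with the auxiliary one unless $|\ell_j(x)|>\tau$ for a missing $j$ and a point $x$ of the auxiliary run. Each such $\ell_j(x)$ is conditionally centred normal with variance at most $\alpha^2/(nJ)$. The two runs therefore differ with probability at most
$$2JQ\exp\big(-\tau^2nJ/(2\alpha^2)\big).$$
This does not exceed $0.1$ if
$$\alpha\leqslant\tau\sqrt{\frac{nJ}{2\log(20kQ)}}, \tag{18}$$
and the right side of (18) is of the order $\sqrt{n\nu/(k\log(kQ))}$.

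*The bias term* (for $b>0$). In the preceding construction take $J=1$ and $\tau=b$, and let $h$ be the indicator of $u\leqslant H(x)+[\ell_1(x)]$. This threshold equals either $H(x)$ or $H_0(x)$. If $\|a\|\leqslant10\alpha$, then $|Eh-H|\leqslant b$. Condition 2 holds because the sets are nested. The single index is treated as missing, and (18) allows $\alpha$ up to the order $b\sqrt{n/\log(kQ)}$.

Choose the construction that allows the largest $\alpha\leqslant\varepsilon_0/10$. Then $\alpha\geqslant\min\{1,\Delta_Q\}/C$. With probability at least $1-0.01-0.09-0.04-0.1>3/4$, the example satisfies Conditions 1–5 and (16) holds. So (16) holds with probability at least $3/4$ for some fixed admissible example. This proves the first statement.

For the second statement, consider all functions satisfying Conditions 3–5. Choose one of them, $\hat H$, whose uniform distance from $h_k$ is within $\nu$ of the infimum. Let $\hat x$ be its local minimizer from Condition 5, and put $\phi=\hat H-H$. Then $\sup|\phi|\leqslant2\sup|h_k-H|+\nu$, which has root mean square at most $C(\nu+b)$.

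For a unit vector $v$, Taylor's formula gives $|\Lambda_x\phi(rv)-r\langle\phi'(x),v\rangle|\leqslant Ccr^p$. Hence
$$m\|\hat x-x^*\|\leqslant\|H'(\hat x)\|=\|\phi'(\hat x)\|\leqslant C\big(cr^{p-1}+r^{-1}\sup|\phi|\big),$$
and it remains to take $r=((\nu+b)/c)^{1/p}$. ∎

In the range of Theorem 2 we have $\Delta\leqslant C\Delta_Q\log^{3/2}(kQ)$. For the class considered there, the best worst-case error with polynomially many evaluations is therefore $\min\{1,\Delta\}^{1-1/p}$, up to logarithmic factors.

For an unbiased $h$ this has two consequences. First, if $k\nu\geqslant n\log^2k$, then $\Delta\leqslant2\min\{\nu,\sqrt{n/k}\}$. The method (6) is then optimal up to a constant factor even among methods with arbitrarily many evaluations.

Second, for smaller samples the restriction on evaluations does cost accuracy. Let $\nu=\sigma/\sqrt k$ with a fixed $\sigma\geqslant C_0$. If the whole function $h_k$ may be used, any fixed accuracy is reached with a sample size independent of $n$. With $Q$ evaluations, the worst-case error stays bounded away from zero for $\sigma^2\leqslant k\leqslant(n/\log(kQ))^{2/3}$. The error of (6) tends to zero when $k/(n\log^2k)^{2/3}\to\infty$. Thus, up to logarithms, $n^{2/3}$ realizations are necessary and sufficient for a polynomial method to reach a fixed small accuracy in this class.

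REFERENCES

1. *Tamm, E.* Proc. Estonian Acad. Sci. Phys. Math., 1992, **41**, 1, 1–6.
2. *Parzen, E.* Ann. Math. Statist., 1962, **33**, 3, 1065–1076.
3. *Ermoliev, Yu. M., Norkin, V. I., Wets, R. J.-B.* SIAM J. Control Optim., 1995, **33**, 1, 149–167.
4. *Flaxman, A. D., Kalai, A. T., McMahan, H. B.* Proc. 16th ACM–SIAM Symp. Discrete Algorithms, 2005, 385–394.
5. *Nesterov, Yu., Spokoiny, V.* Found. Comput. Math., 2017, **17**, 2, 527–566.
6. *Mei, S., Bai, Y., Montanari, A.* Ann. Statist., 2018, **46**, 6A, 2747–2774.
7. *Foster, D. J., Sekhari, A., Sridharan, K.* Uniform convergence of gradients for non-convex learning and optimization. Adv. Neural Inf. Process. Syst., 2018, **31**.
8. *Belloni, A., Liang, T., Narayanan, H., Rakhlin, A.* Proc. 28th Conf. Learning Theory, 2015, 240–265.
9. *Singer, Y., Vondrák, J.* Information-theoretic lower bounds for convex optimization with erroneous oracles. Adv. Neural Inf. Process. Syst., 2015, **28**.
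10. *Risteski, A., Li, Y.* Algorithms and matching lower bounds for approximately-convex optimization. Adv. Neural Inf. Process. Syst., 2016, **29**.
11. *Zhang, Y., Liang, P., Charikar, M.* Proc. 30th Conf. Learning Theory, 2017, 1980–2022.
12. *Jin, C., Liu, L. T., Ge, R., Jordan, M. I.* On the local minima of the empirical risk. Adv. Neural Inf. Process. Syst., 2018, **31**; arXiv:1803.09357.
13. *Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Yu., Gasnikov, A.* arXiv:2610.05517, 2026.
14. *Eldan, R.* Geom. Funct. Anal., 2018, **28**, 6, 1548–1596; arXiv:1612.04346.
15. *Blackwell, D.* Pacific J. Math., 1956, **6**, 1, 1–8.
16. *Hansen, N., Ostermeier, A.* Evol. Comput., 2001, **9**, 2, 159–195.
17. *Ledoux, M., Talagrand, M.* Probability in Banach Spaces. Berlin, Springer, 1991.
18. *Pisier, G.* The Volume of Convex Bodies and Banach Space Geometry. Cambridge Univ. Press, 1989.
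19. *Boucheron, S., Bousquet, O., Lugosi, G.* ESAIM Probab. Stat., 2005, **9**, 323–375.
20. *Horowitz, J. L.* Econometrica, 1992, **60**, 3, 505–531.

SUMMARY

A Lipschitz function on $R^n$, with a Lipschitz derivative of order $p-1$, is minimized in a known ball where it is strongly convex. The only data are values of $3k$ realizations of a possibly discontinuous estimate with bounded noise, bias at most $b$ and uniform sampling error $\nu\geqslant1/k$. A smoothing kernel fitted to the sampling error locates the minimizer in polynomial time with error of order $\Delta^{1-1/p}+k^{-1/2}$, where, up to logarithms, $\Delta=\min\{\sqrt{n/k},\,\nu+\sqrt{n\nu/k}\}+\sqrt n\,b$. For $k^{-1/2}\lesssim\nu\leqslant1$ and $\Delta\leqslant1$, no method that sees only polynomially many values improves this worst-case rate by more than logarithmic factors, even if the estimate is an indicator.
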